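# Markov networks with bounded pathway driving are polynomially equivalent to branching programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov jump process whose rates depend on external signals classifies those signals through its steady state. We determine which Boolean functions such a network can compute with polynomially many states when its driving is bounded. We measure driving by the largest sum $A$ of absolute edge forces along a self-avoiding path. Log-rates are affine in the input bits, and barriers and relaxation times are unrestricted. For every fixed $A>0$ and every accuracy strictly between $1/2$ and $1/(1+e^{-A})$, the answer is exactly L/poly, the class of functions with polynomial-size branching programs. One driven edge attains this class, whereas at $A=0$ some of its members need exponentially many states. The class is unchanged when the total absolute force on all edges grows logarithmically, but a polynomially large force on one edge gives all of nondeterministic logarithmic space. Finally, we consider look-up in a table of $\ell$ bits at fixed accuracy, with inputs acting only on barriers, at most one bit per edge, and $A$ above a constant. The minimal number of states is then $\Theta(\max\{\ell e^{-A},\sqrt\ell\})$.

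## I. Introduction

Cells spend chemical fuel to make decisions. Kinetic proofreading uses it to discriminate substrates more accurately than their binding energies allow [1], and phosphorylation cycles use it to turn enzyme activities into the occupancy of a protein state. Floyd, Dinner, Murugan and Vaikuntanathan [2] modeled such systems as Markov networks that classify inputs at steady state. They asked how complicated these decisions can be and which physical ingredients make harder ones possible. They found limits set by the number of edges that each input controls, and they showed numerically that accuracy on one task improves with the permitted driving. It remained open whether more driving makes harder tasks accessible or only improves accuracy.

Earlier work relates driving to occupancy ratios [3] and responses [4]. Recent results relate entropy production to classification error [5] and to the number of tasks reachable within a bounded control range [6]. Universal approximation has been proved for nonlinear transport networks [7]. These results do not identify the tasks that a compact network can solve. In computer science, Brownian machines [8] and random walks [9–11] have long been linked to computation with small memory. The small-memory algorithms for Markov chains that we know of, however, pay for the mixing time or for the ratio of the largest to the smallest weight [12–14]. Both quantities are unbounded in the model of Ref. [2].

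Here we show that networks with bounded driving along every pathway, operating at a fixed attainable accuracy, are polynomially equivalent to branching programs, however widely their rates are separated. We then bound the gain from letting the total driving grow. For table look-up with inputs acting on single barriers, we find the exchange rate between driving and network size up to constant factors. Longer proofs are in the Supplementary Material.

## II. Bounded driving gives the expressivity of branching programs

Consider a connected simple graph with $N$ nodes. As in Ref. [2], the rate from $j$ to $i$ is

$$W_{ij}=e^{E_j-B_{ij}+F_{ij}/2},\qquad B_{ij}=B_{ji},\quad F_{ij}=-F_{ji},$$

with energies in units of $k_BT$. The input is $x\in\{0,1\}^D$, and we write $n=N+D$.

Each parameter may be any real affine function of $x$. This covers both input modalities of Ref. [2], any number of edges per input, and analog inputs given to finitely many bits. We call a network *catalytic* if its energies and forces are constant and each barrier depends on at most one input bit.

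The output $p(x)$ is the total steady-state probability of a fixed set of nodes. The network *computes $f$ with accuracy* $\alpha\in(1/2,1)$ if $p(x)\ge\alpha$ whenever $f(x)=1$ and $p(x)\le1-\alpha$ whenever $f(x)=0$. Throughout, $f$ is non-constant.

We define the *pathway driving* and the *total driving* by

$$A=\max_x\max_P\sum_{e\in P}|F_e|,\qquad \Phi=\max_x\sum_e|F_e|,\tag{1}$$

where $P$ runs over self-avoiding paths. Forces supplied by the inputs are included. Always $A\le\Phi$, and $A$ can stay bounded while arbitrarily many fuel-consuming reactions run in parallel.

A *branching program* is an acyclic flowchart. Each internal node reads one input bit and passes to one of two successors, and two sinks give the answer. Let $S(f)$ be the least number of nodes in a program for $f$. The families of functions with $S(f)$ polynomial in $D$ form the class L/poly, the non-uniform version of logarithmic memory.

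**Theorem 1.** *Fix $A>0$ and $\alpha\in(1/2,1)$.*

*(a) If an $N$-node network with pathway driving at most $A$ computes $f$ with accuracy $\alpha$, then*

$$S(f)\le C_{A,\alpha}\,n^{\gamma},$$

*where $\gamma$ is an absolute constant and $C_{A,\alpha}$ depends only on $A$ and $\alpha$.*

*(b) If $\alpha<1/(1+e^{-A})$, then every $f$ is computed with accuracy $\alpha$ by a catalytic network with fewer than $2S(f)$ nodes and one driven edge, of force $A$.*

*For such $A$ and $\alpha$, networks of polynomial size therefore compute exactly L/poly.*

Thus any network with bounded pathway driving can be replaced, at polynomial cost, by a catalytic one with a single driven reaction. Neither parallel driven reactions nor a deep hierarchy of time scales enlarges the class. Part (a) is the harder direction, because the process may take arbitrarily long to relax and cannot simply be simulated. Box 1 gives the representation that we use instead.

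> **Box 1: Steady states from the currents of a resistor network**
>
> Fix $x$ and orient each edge $e=(u_e,w_e)$ along its force, so that $F_e\ge0$. Put
>
> $$c_e=e^{-B_e+F_e/2},\qquad t_e=1-e^{-F_e}\le F_e.$$
>
> After the factors $e^{E_j}$ are removed, the forward and backward rates are $\omega_{u_ew_e}=c_e$ and $\omega_{w_eu_e}=c_e(1-t_e)$. The matrix-tree theorem [15] gives the steady state as
>
> $$\pi_r\propto e^{-E_r}z_r,\qquad z_r=\Big\langle\prod_{e\in T\text{ pointing away from }r}(1-t_e)\Big\rangle .\tag{2}$$
>
> The average is over spanning trees $T$ with weight $\prod_{e\in T}c_e$. Moving the root changes the product only along one path, so
>
> $$e^{-\Phi}\le z_r\le1,\qquad z_v/z_r\le e^{A}.\tag{3}$$
>
> Now read $c_e$ as a conductance (see Ref. [16] for a related circuit mapping). Fix $r$ and consider node functions $\varphi$ with $\varphi(r)=0$. Define
>
> $$(\partial\varphi)_e=\varphi(u_e)-\varphi(w_e),\qquad (Q\varphi)_e=t_e\varphi(w_e),$$
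>
> $$\mathsf C=\operatorname{diag}(c_e),\quad \mathsf L=\partial^{\top}\mathsf C\partial,\quad J=\mathsf L^{-1}\partial^\top\mathsf C,\quad K=JQ.$$
>
> The entry $J_{ve}\in[-1,1]$ is the current through $e$ when a unit current flows from $v$ to $r$.
>
> Write $z/z_r=1+\varphi$. The stationary edge currents are proportional to $\mathsf C(\partial\varphi+Q\varphi+t)$ and have zero divergence. Also, $-\mathsf L(I+K)$ is the rate matrix of $\omega$ with row and column $r$ deleted. These two facts and the matrix-tree theorem give
>
> $$\frac{z_v}{z_r}=1-\big[(I+K)^{-1}Jt\big]_v,\qquad z_r=\det(I+K).\tag{4}$$

The proof of Theorem 1(a) has two steps. We first show that $J$ can be approximated with logarithmic memory for arbitrary conductances. We then show that $(I+K)^{-1}$ is close to a polynomial in $K$ whose degree depends only on $A$ and the required precision.

The accuracy threshold in Theorem 1(b) is optimal for catalytic networks. By Equations 2 and 3, the odds $p/(1-p)$ lie within a factor $e^{\pm A}$ of a constant. Hence $[\alpha/(1-\alpha)]^2\le e^{2A}$ for every non-constant function. This ceiling is a form of the known occupancy bounds [3]. Theorem 1(b) shows that one driven edge approaches it for every task, with no increase in size.

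## III. Equilibrium networks can need exponentially more states

The condition $A>0$ is essential, even if inputs may shift the energies and the output may pool many nodes.

Let $f(x,y)=\sum_{i=1}^{d}x_iy_i \bmod 2$, so that $D=2d$. At $A=0$, the sign of $p-1/2$ is the sign of $\sum_j\pm e^{-E_j(x,y)}$. Each term is a function of $x$ times a function of $y$. The sum is therefore a matrix of rank at most $N$ whose signs form a Hadamard matrix of order $2^d$. Forster's theorem [17] says that every such matrix has rank at least $2^{d/2}$. Hence

$$N\ge2^{D/4}\qquad\text{at }A=0,\text{ for every }\alpha>1/2 .$$

A branching program only needs to remember the running parity, so $S(f)=O(D)$. By Theorem 1(b), any positive force reduces the requirement to $O(D)$ nodes, at any accuracy below $1/(1+e^{-A})$.

## IV. Gaining expressivity by increasing the driving

We next let the driving grow with the size of the task. A *randomized program* is a branching program that may also contain nodes which choose uniformly among distinct successors. Put $A_\alpha=2+2\ln[\alpha/(1-\alpha)]$.

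**Theorem 2.** *Fix $\alpha\in(1/2,1)$.*

*(a) If an $N$-node network with total driving $\Phi$ computes $f$ with accuracy $\alpha$, then*

$$S(f)\le C_\alpha\,(ne^{\Phi})^{\gamma}\qquad\text{and}\qquad S(f)\le(n+\Phi)^{C_\alpha\log(2+\Phi)},\tag{5}$$

*where $\gamma$ is absolute and $C_\alpha$ depends only on $\alpha$.*

*(b) Suppose an $S$-node randomized program never accepts when $f=0$ and accepts with probability at least $q$ when $f=1$. Then a catalytic network with $S$ nodes computes $f$ with accuracy $\alpha$, using one driven edge of any force at least $\ln(1/q)+A_\alpha$.*

Part (b) says that each $k_BT\ln2$ of force pays for one correct binary guess. A polynomially large force therefore gives polynomial-size networks for all of nondeterministic logarithmic space (NL). This parallels Gill's simulation of nondeterminism by unlimited waiting [10]. In contrast, the first bound in Equation 5 shows that $\Phi=O(\log n)$ still gives only L/poly.

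As an example, take reachability in a directed graph on $\nu$ vertices, given by its adjacency matrix. This problem is complete for NL. Guessing a path gives a network with $O(\nu^3)$ nodes and force $\nu\ln\nu+A_\alpha$. The theorems have three consequences.

- Polynomial-size networks with $A=O(1)$, or with $\Phi=O(\log\nu)$, solve the problem if and only if $\mathrm{NL}\subseteq\mathrm{L/poly}$.
- Polynomial-size networks with $\Phi=\nu^{o(1)}$ would give branching programs of size $\nu^{o(\log\nu)}$. This would improve on Savitch's bound $\nu^{O(\log\nu)}$ [18], which to our knowledge has stood since 1970.
- Lowering the exponent in the second bound of Equation 5 to $o(\log\Phi)$ would give the same improvement.

## V. Driving sets the number of states needed for look-up

The equivalences above ignore polynomial factors, and the lower limits on driving for reachability are conditional. For one natural task we can give a sharp, unconditional law. In *look-up*, the input consists of $\ell=2^d$ table bits and a $d$-bit address, and the output is the addressed bit. This models a system that uses context to select one of many signals.

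**Theorem 3.** *Fix $\alpha\in(1/2,1)$ and let $A\ge A_\alpha+\ln2$. Among catalytic networks with pathway driving at most $A$ that compute look-up with accuracy $\alpha$, the least number of nodes is*

$$\Theta\big(\max\{\ell e^{-A},\ \sqrt\ell\}\big),\tag{6}$$

*with constants depending only on $\alpha$. One driven edge suffices to attain this order.*

Up to an overall constant, each $k_BT\ln 2$ of driving halves the required number of states, until the network has only just enough edges to receive the inputs. The lower bound allows each input to control any number of edges. For this task, then, input promiscuity [2] cannot substitute for driving.

## VI. Discussion

For networks of polynomial size we find three regimes. At equilibrium, some very simple functions are out of reach. At any fixed positive pathway driving, and accuracy below the threshold, the computable functions are exactly L/poly. At polynomially large driving they include NL. The first change is strict, and the second is strict unless $\mathrm{NL}\subseteq\mathrm{L/poly}$.

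Floyd et al. [2] found in their examples that driven transitions sharpen a response when placed in series but not when placed in parallel. Theorem 1 gives a counterpart for arbitrary graphs: a family of polynomial-size networks can leave L/poly, at fixed accuracy, only if the force accumulated along some pathway is unbounded.

Several limitations remain. Equation 1 sums absolute forces, and we have not proved Theorem 1(a) under the weaker assumption that only the signed cycle affinities are bounded. The constant $C_{A,\alpha}$ grows rapidly with $A$, and Equation 5 is proved for $\Phi$ rather than $A$. We count states and forces, not molecules or dissipated heat. Our constructions use widely separated rates, and we do not address their relaxation times or whether training would find them.

## VII. Methods

### A. Computing with small memory

A computation takes *space $s$*, where $s\ge\log n$, if it uses $O(s)$ bits of workspace. It may read $x$ and an advice string of length $2^{O(s)}$ that depends on the network but not on $x$. Its configurations, together with a step counter, form a branching program of size $2^{O(s)}$.

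We use the following standard facts.

- Space adds when computations are composed.
- Undirected connectivity takes logarithmic space [11].
- Iterated addition, iterated multiplication and division of integers take logarithmic space [19].
- An integer determinant whose input has $b$ bits takes space $\log^2b$ [20].

We also use Adleman's argument [21]. Suppose a space-$s$ procedure reads a random string of length $2^{O(s)}$ and returns a number in $[-R,R]$. By Hoeffding's inequality and a union bound, some list of $O(R^2D/\eta^2)$ strings gives an empirical mean within $\eta$ of the true mean for all $2^D$ inputs. Storing this list as advice computes the mean deterministically in space $s+\log(R/\eta)$. We call this *averaging*.

### B. Real parameters

Let $\xi(x)$ be a real affine function. Every test $\xi(x)\ge\theta$ on the Boolean cube can be rewritten with integer weights of $O(D\log D)$ bits [22]. Such tests can therefore be performed exactly.

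If $|\xi(x)|\le b$ for an integer $b$, we can recover $\xi(x)$ to $O(b)$ bits by adding, modulo $4b$, its coefficients reduced modulo $4b$ and rounded. A Taylor series then gives $e^{\xi(x)}$ to within $2^{-b}$. If $\xi(x)<-b$, zero is already such an approximation. This takes space $\log(nb)$.

Each $\ln c_e$ is one of two affine functions, selected by the sign of the force. We can therefore compare conductances exactly and approximate their bounded ratios, however large the barriers are. We can approximate $t_e$ in the same way.

By Equations 2 and 3, computing $p(x)$ to within $O(\delta)$ requires two things. The weights $e^{\min_jE_j-E_r}$ are needed to within $\delta e^{-A}/N$, which the method above provides. The numbers $z_r$ are needed, up to a common factor, with relative error $\delta$. To decide $f$, we take $\delta$ to be a small multiple of $\alpha-1/2$. **It thus remains only to approximate $z$.**

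### C. Electrical facts

We use the following results [23].

- Potentials between terminals held at 0 and 1 are hitting probabilities of the random walk.
- Electrical currents are acyclic and decompose into paths.
- The mean number of visits to a node before absorption is at most its total conductance times its effective resistance to the absorbing set.
- The effective resistance $R_e$ between the ends of $e$ cannot increase when edges are added (Rayleigh).
- In any graph on $N$ nodes, $\sum_ec_eR_e\le N-1$ (Foster).
- A function whose values at the ends of $e$ differ by 1 has Dirichlet energy at least $1/R_e$.

# Supplementary Material

## S1. Embedding programs in Markov networks

A *costed program* is a simple acyclic directed graph with an accepting and a rejecting sink, in which each edge has cost $0$, $1$ or $2x_a$. A walker follows a uniformly random cheapest outgoing edge. Let $q_v(x)$ be its probability of accepting from $v$.

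Every randomized program is a costed program. To read $x_a$, give the edge for $x_a=0$ cost $2x_a$ and the other edge cost 1. For a random choice, give all outgoing edges cost 0.

**Lemma 1.** *A costed program can be made into a catalytic network on the same nodes, with one driven edge of force $A$ and a parameter $\Lambda$, such that for every $x$ and $v$,*

$$\lim_{\Lambda\to\infty}\frac{z_v}{z_{\rm reject}}=1+(e^A-1)\,q_v(x).$$

*Proof.* Number the non-sink nodes $1,\dots,s$ in topological order. Give each edge leaving node $i$ zero force and barrier $\Lambda(\text{cost}-3i)$. Join the sinks by an edge with barrier $-3(s+1)\Lambda$ and force $A$ toward the accepting sink.

As $\Lambda\to\infty$, only spanning trees of least total barrier contribute to Equation 2. Kruskal's algorithm first takes the edge between the sinks. It then examines the edges leaving $s$, those leaving $s-1$, and so on. When it reaches node $i$, all later nodes form one component, so it takes exactly one cheapest edge leaving $i$.

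The contributing trees are therefore given by independent choices of a cheapest outgoing edge at each node, and they are equally likely. The product in Equation 2 is 1 if the choices lead from $v$ to the accepting sink, and $e^{-A}$ otherwise. ∎

**Proof of Theorem 1(b).** Take two copies of a minimal program for $f$, and identify the accepting sink of each with the rejecting sink of the other. The two start nodes have acceptance probabilities $f(x)$ and $1-f(x)$. Give them energy 0, give all other nodes energy $\Lambda$, and use the first start node as the output.

By Lemma 1, the odds $p/(1-p)$ tend to $e^{A}$ when $f=1$ and to $e^{-A}$ when $f=0$. There are finitely many inputs, so a finite $\Lambda$ suffices. ∎

**Proof of Theorem 2(b).** The proof applies to any costed program. Use the start node as the output and give it energy $A_\alpha/2$. Give the rejecting sink energy 0 and all other nodes energy $\Lambda$.

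When $f=0$, the limiting odds are $e^{-A_\alpha/2}$. When $f=1$, they are at least $qe^{A-A_\alpha/2}\ge e^{A_\alpha/2}$. Since $e^{A_\alpha/2}>\alpha/(1-\alpha)$, a finite $\Lambda$ suffices. ∎

## S2. Unit currents with arbitrary conductances

**Lemma 2.** *Whatever the conductances, each entry of $J$ can be computed*

*(a) to within $\eta\in(0,1)$ in space $\log(n/\eta)$;*

*(b) to within $n^{-k}$, for $k\ge2$, in space $\log(nk)\log k$.*

### A. Proof of part (a)

*Reduction to a hitting probability.* Fix an edge $e_0=(u,w)$. Replace it by two edges of conductance $2c_{e_0}$. One joins $u$ to a new terminal at potential 1, and the other joins $w$ to a new terminal at potential 0. Let $\psi$ be the resulting potential and $m$ the number of edges.

Current conservation gives $1-\psi(u)=\psi(w)$. The Laplacian of the original graph, applied to $\psi$, therefore takes the value

$$2c_{e_0}[1-\psi(u)]+c_{e_0}[\psi(u)-\psi(w)]=c_{e_0}$$

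at $u$. It equals $-c_{e_0}$ at $w$ and zero elsewhere. Hence

$$J_{ve_0}=\psi(v)-\psi(r).$$

*Capping the conductances.* The walk that defines $\psi$ can be trapped for arbitrarily long, so we make its traps shallower. Let $\beta(a)$ be the largest number such that $a$ is joined to a terminal by edges of conductance at least $\beta(a)$. Set $\beta=\infty$ at the terminals. Let $\beta_e$ be the smaller value of $\beta$ at the two ends of $e$. For $\kappa\ge1$ define

$$c'_e=\min(c_e,\kappa\beta_e),$$

and let $\psi'$ be the potential for these conductances. We claim that

$$|\psi(v)-\psi'(v)|\le m^2/\kappa .\tag{S1}$$

Consider an edge with $c'_e<c_e$, and an endpoint $a$ with $\beta(a)=\beta_e$. The set of nodes joined to $a$ by edges of conductance greater than $\beta_e$ contains both ends of $e$ and no terminal. Every path in a decomposition of the $\psi$-current that uses $e$ must enter this set. Each entering edge has conductance at most $\beta_e$ and potential drop at most 1. Thus

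$$c_e|(\partial\psi)_e|\le m\beta_e .$$

Let $g$ be the potential in the capped network when a unit current enters at $v$ and both terminals are grounded. On a capped edge, $|(\partial g)_e|\le1/c'_e=1/(\kappa\beta_e)$. Summation by parts and the harmonicity of $\psi$ and $\psi'$ give

$$\psi(v)-\psi'(v)=\sum_ec'_e(\partial g)_e\,\partial(\psi-\psi')_e=\sum_e(c'_e-c_e)(\partial g)_e(\partial\psi)_e .$$

Each term has magnitude at most $m/\kappa$, which proves Equation S1.

*The capped walk is short.* The total capped conductance at $a$ is at most $\deg(a)\kappa\beta(a)$. Every node on a path realizing $\beta(a)$ has $\beta\ge\beta(a)$, so all edges of that path retain conductance at least $\beta(a)$. The resistance from $a$ to the terminals is therefore at most $N/\beta(a)$. The walk visits $a$ at most $\deg(a)\kappa N$ times on average, so its mean length is at most $2m\kappa N$.

*Computation.* Take $\kappa$ to be a large multiple of $m^2/\eta$. An edge with conductance $\beta(a)$ can be found by comparisons and connectivity tests. The weights $c'_e/\beta(a)$ of the edges at $a$ lie in $[0,\kappa]$ and sum to at least 1. The transition probabilities can therefore be approximated to any fixed power of $\eta/n$ (Methods B).

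By Markov's inequality, stopping the walk after $O(m\kappa N/\eta)$ steps changes its hitting probability by a small multiple of $\eta$. The walk stores only its position and a counter. Averaging proves (a). ∎

### B. Proof of part (b)

We combine spanning-tree coordinates, as in Vavasis [24], with Richardson iteration, as in Ref. [12].

Let $T$ be the maximum-conductance spanning tree, with ties broken by index. An edge belongs to $T$ exactly when the edges preceding it in this order do not connect its ends. Thus $T$ can be found in logarithmic space.

Let $\partial_T$ and $\mathsf C_T$ be the restrictions of $\partial$ and $\mathsf C$ to $T$. Row $e$ of $\partial\partial_T^{-1}$ is the signed indicator of the tree path between the ends of $e$. Every edge on that path has conductance at least $c_e$. Hence

$$X=\mathsf C\,\partial\,\partial_T^{-1}\mathsf C_T^{-1}$$

has entries in $[-1,1]$, each equal to zero or to a signed ratio of conductances. Put $H=\partial^\top X$. Then

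$$H^{-1}=\mathsf C_T\partial_T\mathsf L^{-1},\qquad J^\top=XH^{-1},\qquad \|H\|\le N^2 .$$

Here and below, $\|\cdot\|$ is the maximum absolute row sum.

The entries of $H^{-1}$ are entries of $J$. Part (a) therefore gives, in logarithmic space, a matrix $Z$ within $n^{-6}$ of $H^{-1}$ in each entry. Then $\|I-ZH\|\le n^{-3}$ and

$$H^{-1}=\sum_{j\ge0}(I-ZH)^jZ .$$

For precision $n^{-k}$, it suffices to keep $O(k)$ terms and to round $X$ to $O(k\log n)$ bits. Repeated squaring evaluates the truncated sum in $O(\log k)$ rounds of exact matrix arithmetic. The numbers have $O(k^2\log n)$ bits, so each round takes space $\log(nk)$. ∎

## S3. Steady states at bounded pathway driving

### A. A response bound independent of network size

**Lemma 3.** *We have $\|K\|\le A$ and $\|Jt\|\le A$. For $0\le\lambda\le1$,*

$$\|(I+\lambda K)^{-1}\|\le1+Ae^A .$$

*Proof.* Put $M=\mathsf L(I+\lambda K)$. Then $-M$ is the reduced rate matrix of the process with forward rates $c_e$ and backward rates $c_e(1-\lambda t_e)$. In this proof, $\omega_{ab}$ denotes these rates.

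Let $G$ be row $v$ of $M^{-1}$, with $G(r)=0$. Then $G(a)\ge0$ is the mean time spent at $v$ before reaching $r$, starting from $a$. It satisfies

$$\sum_b\omega_{ab}[G(a)-G(b)]=\delta_{av}\qquad(a\ne r).$$

Define $j_{ab}=\omega_{ab}\max\{G(a)-G(b),0\}$. The last equation becomes

$$\sum_bj_{ab}=\delta_{av}+\sum_bj_{ba}\frac{\omega_{ab}}{\omega_{ba}} .\tag{S2}$$

Start a random path $P$ at $v$, and step from $a$ to $b$ with probability proportional to $j_{ab}$. The path is self-avoiding because $G$ strictly decreases along it. By Equation S2, it can end only at $r$.

Let $\Gamma_a$ be the product, over the steps of $P$ before $a$, of the rate of the reversed step divided by the rate of the step. Induction in order of decreasing $G$, using Equation S2, gives

$$j_{ab}=\mathbb E\big[\Gamma_a\,\mathbf 1\{P\text{ steps from }a\text{ to }b\}\big].$$

An earlier edge $e'$ contributes a factor of at most $e^{F_{e'}}$ to $\Gamma_a$. For the edge $e$ joining $a$ and $b$, we also have $c_e/\omega_{ab}\le e^{F_e}$. All these edges lie on one self-avoiding path, so

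$$c_e|(\partial G)_e|\le e^A\Pr(e\in P).$$

Multiplying by $t_e\le F_e$ and summing gives

$$\sum_et_ec_e|(\partial G)_e|\le Ae^A .$$

Since $(I+\lambda K)^{-1}=I-\lambda M^{-1}\partial^\top\mathsf CQ$, this proves the last claim.

At $\lambda=0$ all the rate ratios equal 1, so $|J_{ve}|=\Pr(e\in P)$. Hence $\sum_e|J_{ve}|t_e\le A$, which proves the first two claims. ∎

### B. Proof of Theorem 1(a)

We continue from equilibrium in small steps, in the spirit of Barvinok's interpolation method [25]. Put

$$\mathsf R_\lambda=(I+\lambda K)^{-1},\qquad\rho=1+Ae^A,\qquad\sigma=1/\lceil2\rho A\rceil .$$

By Lemma 3, for $0\le\lambda\le1-\sigma$,

$$\mathsf R_{\lambda+\sigma}=\sum_{j\ge0}(-\sigma \mathsf R_\lambda K)^j\,\mathsf R_\lambda ,$$

and the $j$th term has norm at most $\rho2^{-j}$.

A truncation of this series is a polynomial in $\mathsf R_\lambda$ and $K$. It is Lipschitz in its first argument on the ball of radius $\rho+1$, with a constant depending only on $A$ and the truncation order. Start from $\mathsf R_0=I$ and induct over the $1/\sigma$ steps. For every $\epsilon>0$ we obtain a polynomial $\mathcal P$, *depending only on $A$ and $\epsilon$*, such that

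$$\|\mathcal P(K)-(I+K)^{-1}\|\le\epsilon .$$

By Equations 3 and 4, it now suffices to compute the entries of $K^jJt$, for $j\le\deg\mathcal P$, to a precision depending only on $A$ and $\alpha$.

Lemma 2(a) gives dyadic approximations $\tilde K$ of $K$ and $\tilde y$ of $Jt$, to any such precision in norm. This uses $O(\log n)+O_{A,\alpha}(1)$ bits of workspace. Fix a power of two $\theta\ge A+1\ge\|\tilde K\|$.

Run a walk for $j$ steps from $v$. At $a$, it moves to $b$ with probability $|\tilde K_{ab}|/\theta$, and it dies with the remaining probability. If it dies, return zero. If it ends at $b$, return $\theta^j\tilde y_b$ times the product of the signs of the entries used.

This estimator has mean $(\tilde K^j\tilde y)_v$, and its magnitude is bounded in terms of $A$ and $\alpha$. Averaging computes the mean with $O(\log n)+O_{A,\alpha}(1)$ bits of workspace, where the coefficient of $\log n$ is absolute. Methods A and B then give $S(f)\le C_{A,\alpha}n^\gamma$. ∎

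## S4. Steady states at growing total driving

### A. Minors of the current matrix

We first recall a consequence of the Cauchy–Binet formula, closely related to the transfer-current theorem [26].

**Lemma 4.** *Every minor of $J$ has magnitude at most 1.*

*Proof.* For any matrix $V$ of the same shape as $\partial$,

$$\det(I+JV)=\frac{\det[\partial^\top\mathsf C(\partial+V)]}{\det\mathsf L}=\big\langle\det(I+\partial_T^{-1}V_T)\big\rangle .$$

Let $V$ have indeterminates at positions $(e_i,v_i)$, with distinct edges and distinct nodes, and zeros elsewhere. Compare the coefficients of the product of all the indeterminates.

On the left we obtain the corresponding minor of $J$. On the right we obtain an average of zeros and minors of $\partial_T^{-1}$. These minors lie in $\{0,\pm1\}$, because $\partial_T$ is invertible and totally unimodular. ∎

### B. The first bound in Equation 5

Put $Y_{ee'}=J_{w_e,e'}$, with a zero row when $w_e=r$. All minors of $Y$ have magnitude at most 1. Form a random edge set $U$ by including each $e$ independently with probability $t_e/(1+t_e)$. Expanding $\det(I+JQ)=\det(I+QJ)$ in principal minors gives

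$$z_r=\prod_e(1+t_e)\cdot\mathbb E\det Y_U .$$

The prefactor is independent of $r$ and at most $e^\Phi$. By Equation 3, it therefore suffices to find the expectation to within $O(\epsilon)$, where $\epsilon=\delta e^{-2\Phi}$. We make three approximations.

1. Since $\mathbb E\,2^{|U|}\le e^\Phi$, we may return zero whenever $|U|>k$, for some $k=O(\log(1/\epsilon))$. The error is at most $\epsilon$.
2. We round the inclusion probabilities to within $\epsilon/N^2$. The error is $O(\epsilon)$.
3. We compute the entries of $Y_U$ to within $\eta=\epsilon/k^2$ by Lemma 2(a). Expanding the perturbed determinant in minors bounds its error by

$$\sum_{j\ge1}\binom kj^2j!\,\eta^j\le e^{k^2\eta}-1=O(\epsilon).$$

The set $U$ need not be stored, because its members can be recovered from the random string. The determinant has an input of $k^{O(1)}$ bits, so it takes additional space $\log^2k=O(k)$. Averaging gives total space $\log n+\Phi+\log(1/\delta)$, as required. ∎

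### C. The second bound in Equation 5

Write $\det(I+\lambda K)=\sum_ja_j\lambda^j$. Applying Equations 2 and 4 with $\lambda t$ in place of $t$ shows that $|a_j|\le\Phi^j/j!$. Hence

$$\sum_{j>k}|a_j|\le2^{-k}e^{2\Phi}.$$

Since $z_r\ge e^{-\Phi}$, keeping $k=O_\alpha(2+\Phi)$ terms gives relative error at most $\delta$.

Each $a_j$ is a signed sum of at most $N^j$ products of $j$ entries of $K$, and these entries have magnitude at most $N$. It therefore suffices to know $K$ to within $n^{-O(k)}$. Lemma 2(b) provides this in space $\log(nk)\log k$.

Repeated squaring gives the traces of the first $k$ powers of the rounded matrix in the same space. Newton's identities express $j!\,a_j$ as a $j\times j$ determinant whose entries are these traces and integers at most $j$. This takes additional space $\log^2(k\log n)$, which is within the same bound.

The resulting program has size $(nk)^{O(\log k)}$. This completes the proof of Theorem 2. ∎

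## S5. Proof of Theorem 3

### A. Construction

Split the address into $d_1$ row bits and $d_2$ column bits. A decision tree reads the row and ends at a row node $u$. From $u$, draw an edge of cost 0 to the rejecting sink. Also draw an edge of cost $2y_{uv}$ to a node for each column $v$, where $y_{uv}$ is the table bit.

From column node $v$, the program compares the column bits of the address with $v$ and accepts if they agree. These checks need one node for each suffix of a column label. The whole program has $O(2^{d_1}+2^{d_2})$ nodes.

The acceptance probability is zero if the addressed bit is 1, and at least $1/(2^{d_2}+1)$ if it is 0. Choose the largest $d_2\le d/2$ with $\ln(2^{d_2}+1)+A_\alpha\le A$. The proof of Theorem 2(b), with the output set complemented, gives a network with $O_\alpha(\ell e^{-A}+\sqrt\ell)$ nodes.

### B. How often a tree uses an edge

Draw a rooted spanning tree with probability proportional to the product of the rates $W$ directed toward its root. The root then has distribution $\pi$. Let $R_e$ be the effective resistance for the conductances $c$.

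**Lemma 5.** *The tree contains $e$ with probability at most $4e^Ac_eR_e$.*

*Proof.* Condition on the root, and consider either direction $u\to w$ of $e$. Generate the tree by Wilson's algorithm [27], which attaches loop-erased trajectories of the process in any chosen order. Start first from $w$ and then from $u$.

The tree can contain $u\to w$ only if $u$ is absent from the first branch and the trajectory from $u$ first reaches $w$ by this jump. Let $\phi(a)$ be the probability of reaching $w$ before $u$, starting from $a$. Then

$$\Pr(u\to w\text{ is in the tree})\le\frac{\omega_{uw}}{\sum_b\omega_{ub}\phi(b)} .$$

The vector $z$ is stationary for the rates $\omega$, and $\phi$ is harmonic away from $u$ and $w$. Therefore

$$z_u\sum_b\omega_{ub}\phi(b)=\frac12\sum_{a,b}z_a\omega_{ab}[\phi(a)-\phi(b)]^2\ge\frac{\min_az_a}{2R_e}.$$

The inequality keeps only the forward rate of each edge and applies the Dirichlet principle. Since $\omega_{uw}\le c_e$ and $z_u\le e^A\min_az_a$, each direction has probability at most $2e^Ac_eR_e$. ∎

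### C. Lower bound

Let $\mathcal E_j$ be the set of edges controlled by table bit $j$. These sets are disjoint and nonempty, so $N\ge\sqrt\ell$.

For a table $y$, let $\tau_e(y)$ be the value of $c_eR_e$ in the subgraph formed by $\bigcup_j\mathcal E_j$. It does not depend on the address. Foster's theorem gives $\sum_e\tau_e(y)\le N$. By Rayleigh's principle, $\tau_e(y)$ bounds $c_eR_e$ in the full graph for every address.

Let $\theta(y,j)$ be the probability that the random rooted tree meets $\mathcal E_j$ when the table is $y$ and the address is $j$. Lemma 5 gives

$$\sum_j\theta(y,j)\le4e^A\sum_j\sum_{e\in\mathcal E_j}\tau_e(y)\le4e^AN.\tag{S3}$$

Let $y^j$ be $y$ with bit $j$ flipped. Rooted trees that avoid $\mathcal E_j$ have the same weights at $(y,j)$ and $(y^j,j)$. Conditioned on avoiding $\mathcal E_j$, the root therefore has the same distribution at both inputs. The correct outputs at these inputs differ, so

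$$2\alpha-1\le|p(y,j)-p(y^j,j)|\le\theta(y,j)+\theta(y^j,j).$$

If no tree avoids $\mathcal E_j$, this inequality holds trivially. Averaging over $y$ and $j$ and using Equation S3 gives

$$N\ge\frac{2\alpha-1}{8}\,\ell e^{-A}.\qquad∎$$
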